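\documentclass{IEEEtran}
\usepackage{amsthm,amsmath,amsfonts,algorithm,algpseudocode,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\proj}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Energy Trading Games with Lossy Storage: Worst-Case Chaos and Near-Optimal Equilibrium Tracking under a Random Load Offset}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a peer-to-peer energy market with batteries, each period's equilibrium fixes the charge from which the next game starts. We study this feedback in the quadratic prosumer game of Xie et al., assuming that the generators and the grid can cover the load with a margin. Suppose that the loads carry a constant offset drawn uniformly from an interval. Then a clearing error of at most $r$ per period causes an expected dispatch error of $O(r)$ at all times, whatever the load volatility and battery losses. In the same setting, a distributed algorithm with one neighbor exchange per period has expected tracking error, regret and power imbalance $O(T\epsilon+(1+V_T)\log^4T)$. Here $\epsilon$ bounds the metering error and $V_T$ is the variation of the loads and tariffs. The constant is independent of the battery capacities but exponential in the number of prosumers. The tracking error is optimal up to the logarithmic factor, and the expectation cannot be removed. Under periodic data, lossless batteries always approach a cycle. In contrast, under explicit conditions on device limits and costs, one lossy battery lets a suitable periodic load produce chaos with three prosumers, approximate any rescaled continuous order-preserving map of $n$ variables with $2n+4$, and make convergence undecidable with ten. Even so, for all but countably many offsets, the dispatch is a limit in time average of periodic sequences.
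\end{abstract}

\section{Introduction}

Households and microgrids that own generation and storage can cover part of their needs by trading with each other. Such peer-to-peer (P2P) markets are commonly cleared at a variational generalized Nash equilibrium (v-GNE), and distributed methods for computing one are well developed \cite{safe,learn}. Since net loads change from minute to minute, the market must follow a moving equilibrium with little communication. Batteries make this harder, because they carry each clearing error into the constraints of all later games. We ask whether the resulting sequence of equilibria can be tracked, and how it behaves in the long run.

Online GNE seeking with exogenous feasible sets is studied in \cite{lu,meng}. Xie et al.\ \cite{xie} apply this approach to a prosumer game with lossy batteries. They prove that each period has a unique v-GNE, and state a regret bound that is at best of order $T^{9/10}(1+\varPhi_T)^{1/10}$, where $\varPhi_T$ is the length of the equilibrium path. Their analysis treats the local feasible sets as fixed, although these move with the state of charge. The tracking bounds of \cite{bianchi} concern full-rank equality constraints with exogenous data. Feedback equilibrium seeking \cite{fes} includes a plant, but requires it to be stable, whereas a battery is a saturated integrator. Online storage control \cite{qin,asgari} bounds costs rather than the distance to an equilibrium path. Finally, lossless transfers lead to $\ell_1$-nonexpansive dynamics, as in the flow networks of \cite{massai}. We will see that conversion losses destroy this property.

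For the game of \cite{xie}, with its storage dynamics in the loop and loads that can be served without the batteries, we obtain the following results.
\begin{itemize}
\item On average over a constant load offset, the equilibrium path is Lipschitz stable under persistent clearing errors, uniformly in time (Theorem~\ref{th:stable}). No contraction property and no bound on the path length are assumed.
\item Under the same averaging, a distributed online algorithm tracks the path with error nearly linear in the variation of the data, for all efficiencies and uniformly in the capacities (Theorem~\ref{th:track}). No algorithm achieves this for every offset (Proposition~\ref{pr:case}).
\item Among the markets satisfying Assumption~\ref{as:dev}, a periodic load can produce chaos exactly when some battery is lossy. With enough auxiliary batteries, order preservation is then the only restriction on the local dynamics, up to approximation (Theorem~\ref{th:dyn}). For a given periodic load and initial state, however, the dispatch is nearly periodic at all but countably many offsets (Theorem~\ref{th:generic}).
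\end{itemize}

Several ideas come from elsewhere. Averaging over a perturbation of an arbitrary input is smoothed analysis \cite{st}. The price comparison is the classical argument for M-functions \cite{rhein}, and it makes the market a monotone control system \cite{as}. Arbitrary dynamics were embedded in such systems by Smale \cite{smale}. Typical convergence to cycles is known for smooth, strongly monotone maps \cite{pt}, but our maps have neither property. Chaos in switched buffers \cite{chase}, computation by piecewise affine maps \cite{kcg} and approximation by monotone networks \cite{dv} are also known. In those works the system is designed for the purpose. Here the market is given, and only its load is chosen.

Section~II sets up the game. Section~III gives the algorithm and its guarantees, and Section~IV treats periodic loads. Section~V works out a two-prosumer example, and Section~VI concludes.

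\textit{Notations}: Vector inequalities are componentwise, $\one$ is the all-one vector, and $\proj_I$ is the projection onto an interval $I$. We write $a^+=\max\{a,0\}$ and $a^-=\min\{a,0\}$. The mean of the entries of $\lambda$ is $\bar\lambda$.

\section{Problem Formulation}

\subsection{Network and prosumer model}
The prosumers $\mathcal N=\{1,\dots,N\}$ trade and communicate over a connected undirected graph, in which $i$ has neighbors $\mathcal N_i$. The decision $x_i$ consists of generation $g_i$, charging $c_i$, discharging $d_i$, a grid purchase $m_i\in\mathbb R$ and purchases $p_{ij}$ from neighbors. Given the battery state $z_i\in[0,Z_i]$, with $Z_i>0$, the constraints are
\begin{subequations}\label{eq:con}
\begin{gather}
g_i\in[\underline g_i,\overline g_i],\quad c_i\in[0,\overline c_i],\quad d_i\in[0,\overline d_i],\\
z_i+\rho_ic_i-d_i\in[0,Z_i],\label{eq:soc}\\
p_{ij}=-p_{ji}\in I_{ij},\quad M:=\textstyle\sum_im_i\in[\underline M,\overline M].
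\end{gather}
\end{subequations}
All limits are finite, and $I_{ij}=-I_{ji}$ is a compact interval containing $0$. For a net load $\ell\in\mathbb R^N$, power balance reads
\begin{equation}\label{eq:bal}
(Gx)_i:=g_i-c_i+d_i+m_i+\textstyle\sum_{j\in\mathcal N_i}p_{ij}=\ell_i.
\end{equation}
The left side of \eqref{eq:soc} is the next state, and $\rho_i\in(0,1]$ is the round-trip efficiency. In the notation of \cite{xie}, $\rho_i=\eta_i^c\eta_i^d$ and $z_i=\eta_i^de_i^{cap}(s_i-s_i^{min})/\Delta t$. Bounds that are uniform in $Z_i$ are therefore uniform in the sampling time $\Delta t$.

\subsection{Energy trading game}
In period $t$, prosumer $i$ minimizes
\begin{align*}
J_{i,t}(x)={}&a_i^gg_i^2+b_i^gg_i+a_i^cc_i^2+a_i^dd_i^2+m_iM/w_t\\
&+\textstyle\sum_{j\in\mathcal N_i}(a^{tr}p_{ij}^2+b_{ij}p_{ij})
\end{align*}
subject to \eqref{eq:con} and \eqref{eq:bal}. The quadratic coefficients are positive and $b_{ij}=b_{ji}$. The grid tariff is $1/w_t$, where $0<\underline w\le w_t\le\overline w$. A v-GNE solves the variational inequality of the pseudo-gradient $(\nabla_{x_i}J_{i,t})_i$ on the joint feasible set.

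Fix an initial state $z(1)$. The \emph{equilibrium path} starts at $z^*(1)=z(1)$, plays the v-GNE $x^*(t)$ at state $z^*(t)$, and moves to the state $z^*(t+1)$ that $x^*(t)$ produces. A load is \emph{adequate} if
\[
\textstyle\underline M+\sum_i\underline g_i<\sum_i\ell_i<\overline M+\sum_i\overline g_i.
\]

\begin{assumption}\label{as:load}
The load in period $t$ is $\ell(t)+\omega\one$, with a constant offset $\omega\in[-\sigma,\sigma]$, $\sigma>0$. A compact set $\mathcal L$ of adequate loads contains the $\ell_\infty$-ball of radius $3\sigma$ around every $\ell(t)$.
\end{assumption}

The sequence $\ell(t)$ is otherwise arbitrary. Throughout, $\Ex$ is the mean over $\omega$ uniform on $[-\sigma,\sigma]$.

\subsection{Clearing prices and their order}
We drop $t$ in this subsection. The pseudo-gradient is the gradient of the strongly convex function
\[
P(x)=\sum_i\Big(J_i(x)-\frac{m_iM}{w}\Big)+\frac{\|m\|_2^2+M^2}{2w}.
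\]
For prices $\lambda\in\mathbb R^N$, let $X(\lambda,z)$ minimize $P(x)-\lambda^{\mathsf T}Gx$ under \eqref{eq:con}, and put $E(\lambda,z)=GX(\lambda,z)$. The payments $b_{ij}p_{ij}$ cancel, and the problem separates:
\begin{equation}\label{eq:resp}
\begin{gathered}
g_i=\proj_{[\underline g_i,\overline g_i]}\frac{\lambda_i-b_i^g}{2a_i^g},\qquad
p_{ij}=\proj_{I_{ij}}\frac{\lambda_i-\lambda_j}{4a^{tr}},\\
M=\proj_{[\underline M,\overline M]}\frac{wN\bar\lambda}{N+1},\qquad m_i=w(\lambda_i-\pi).
\end{gathered}
\end{equation}
Here $\pi=\bar\lambda-M/(wN)$ is the \emph{pool price}. It is an increasing $1$-Lipschitz function of $\bar\lambda$, and $M=\proj_{[\underline M,\overline M]}(w\pi)$. Battery $i$ minimizes $a_i^cc_i^2+a_i^dd_i^2-\lambda_iq_i$, where $q_i=d_i-c_i$. We say that $\lambda$ \emph{clears} $\ell$ at $z$ if $E(\lambda,z)=\ell$.

\begin{lemma}\label{le:price}
For every state and adequate load, a clearing vector exists, and $X(\lambda,z)$ is the unique v-GNE for each clearing vector $\lambda$. On a compact set of adequate loads, all clearing vectors satisfy $\|\lambda\|_\infty,|\pi|\le\Lambda$, with $\Lambda$ independent of $z$, $Z_i$, $\rho_i$ and $w\in[\underline w,\overline w]$.
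\end{lemma}
\begin{proof}
An adequate load can be served with idle batteries and no trades. The v-GNE is the unique minimizer of $P$ on this nonempty polyhedron, and the clearing vectors are the multipliers of \eqref{eq:bal}. By \eqref{eq:bal} the $m_i$ are bounded, and hence so are the price differences. Since idling is feasible, $\lambda_iq_i\ge0$. If all prices were large and positive, total supply would thus be at least $\overline M+\sum_i\overline g_i$, contradicting adequacy. Large negative prices are excluded in the same way.
\end{proof}

\begin{lemma}\label{le:bat}
Omit the index $i$. At price $\lambda$, a battery moves to $S(\lambda,z)=\proj_{[0,Z]}(z+u(\lambda))$, where
\[
u(\lambda)=\rho\,\proj_{[0,\overline c]}\frac{-\lambda}{2a^c}-\proj_{[0,\overline d]}\frac{\lambda}{2a^d}.
\]
Its output $q$ is nondecreasing in $\lambda$ and in $z$. Let $v=S(\lambda,z)-z$, and let $\delta$ denote the difference of two responses. Then
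\begin{align}
|\delta c|+|\delta d|&=|\delta q|\le|\delta v|/\rho&&\text{for fixed }\lambda,\label{eq:batz}\\
|\delta c|+|\delta d|&\le\big(\tfrac1{2a^c}+\tfrac1{2a^d}\big)|\delta\lambda|&&\text{for fixed }z.\label{eq:batl}
\end{align}
\end{lemma}
\begin{proof}
The least cost of an increment $v$ is convex in $v$ and minimal at $u(\lambda)$. This gives $S$, and shows that $v$ is nonincreasing in $z$. Substitute $d=\rho c-v$. If $\lambda\ge0$, then $v\le0$ and the cost increases in $c$, so $c=0$ and $d=-v$. If $\lambda<0$, then $v\ge0$ and $c$ is the projection of
\begin{equation}\label{eq:burn}
c^\circ=\frac{2a^d\rho v-(1-\rho)\lambda}{2a^c+2a^d\rho^2}
\end{equation}
onto $[v/\rho,\min\{\overline c,(v+\overline d)/\rho\}]$. As a function of $v$, $c$ then has slopes in $[0,1/\rho]$. So $d$ is nonincreasing, and $-q=(1-\rho)c+v$ has slopes in $[1,1/\rho]$. This proves \eqref{eq:batz} and monotonicity in $z$. For fixed $z$, adding the two optimality conditions gives $2a^c(\delta c)^2+2a^d(\delta d)^2\le\delta\lambda\,\delta q$. Monotonicity in $\lambda$ follows, and Cauchy--Schwarz gives \eqref{eq:batl}.
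\end{proof}

Thus $X$ is continuous, and $S$ is nondecreasing in $z$ and nonincreasing in $\lambda$. By \eqref{eq:resp} and \eqref{eq:batl}, there are constants $L_{ij}\ge0$ with
\begin{equation}\label{eq:lip}
\|X_i(\mu,z)-X_i(\lambda,z)\|_1\le\textstyle\sum_jL_{ij}|\mu_j-\lambda_j|
\end{equation}
and $\sum_jL_{ij}\le L$, where
\[
L=\max_i\Big(\frac1{2a_i^g}+\frac1{2a_i^c}+\frac1{2a_i^d}+2\overline w+\frac{|\mathcal N_i|}{2a^{tr}}\Big).
\]

\begin{lemma}\label{le:comp}
Let $z\ge z'$ and $E(\lambda,z)\le E(\lambda',z')$. Then $\lambda\le\lambda'$, or $E(\lambda,z)=E(\lambda',z')=E(\lambda',z)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{le:bat}, $E(\lambda,z)\le E(\lambda',z')\le E(\lambda',z)$. Suppose that $A=\{i:\lambda_i>\lambda_i'\}$ is nonempty, and consider
\[
\textstyle\sum_{i\in A}\big(E_i(\lambda,z)-E_i(\lambda',z)\big)\le0.
\]
Trades inside $A$ cancel. Generation, storage and the remaining trades contribute nonnegatively. If $\pi\le\pi'$, then $m_i>m_i'$ on $A$, a contradiction. So $\pi>\pi'$. Then $M\ge M'$, and $m_j<m_j'$ outside $A$. The grid contribution is therefore nonnegative, and it is positive unless $A=\mathcal N$. Hence $A=\mathcal N$ and every term of the sum vanishes.
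\end{proof}

In either case, the load $E(\lambda,z)$ is cleared at $z$ by a vector that is at most $\lambda'$. The next equilibrium state is consequently a nondecreasing function of the current one.

\section{Online Algorithm}

\subsection{Algorithm design}
The tariff is announced at the start of each period. Only after acting in period $t$ does prosumer $i$ receive the reading
\[
\hat\ell_i(t)=\ell_i(t)+\omega+e_i(t),\qquad|e_i(t)|\le\epsilon.
\]
The errors $e_i(t)$ are arbitrary but do not depend on $\omega$. In each period, neighbors exchange $O(1)$ real numbers once. Each prosumer knows its own data, the grid limits, the constants $N,T,\epsilon,\sigma,\Lambda,L,\underline w$ and its place in a spanning tree. A sum or a minimum over all prosumers takes at most $2N$ exchanges along the tree.

The algorithm simulates the market on virtual battery states, using two routines.

\textsc{Clear}$(\ell,w,y,r)$ returns prices $\mu$ with $\|E(\mu,y)-\ell\|_\infty\le r$. Prosumer $i$ learns $\mu_i$, its neighbors' prices and $\bar\mu$, which suffice to evaluate $X_i$. Lemma~\ref{le:clear} implements the routine by local price updates and a bisection on the pool price.

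\textsc{Plan}$(\ell,w,y,r)$ computes prices from a given starting period up to $T$, for constant data $(\ell,w)$ and starting state $y$. It calls \textsc{Clear} with the tolerance
\[
r'=\min\{r,\ r^2/(12NL\Lambda)\}
\]
and holds the resulting prices. Each prosumer finds the first period in which its own imbalance would exceed $r$. This is a local computation, since its state after $n$ periods is $\proj_{[0,Z_i]}(y_i+nu_i(\mu_i))$. The routine jumps to the earliest of these periods and repeats.

Simulations at several accuracies run side by side. Let $r_k=2^k\max\{4\epsilon,1/T\}$. The \emph{levels} $k=0,\dots,K-1$ are the indices with $r_k\le\sigma$. The \emph{triggers} of level $k$ are $t_1=1$ and, inductively, the first period $t_{j+1}>t_j$ with
\[
\|\hat\ell(t_{j+1})-\hat\ell(t_j)\|_\infty+|w_{t_{j+1}}-w_{t_j}|>r_k.
\]
Finding the next trigger takes one minimum over the prosumers. Time is divided into frames of $H$ periods, long enough for one trigger search and one call of \textsc{Plan} per level. By Lemmas~\ref{le:clear} and~\ref{le:plan}, we can fix $H=O(\log^3T)$ in advance.

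\begin{algorithm}[t]
\caption{Multiscale Price Planning}\label{alg}
\begin{algorithmic}
\State \textbf{Planning}, in each frame $n\ge2$ and for each level $k$:
\If{an unprocessed trigger precedes the frame}
\State Let $t_j$ be the earliest one. Let $y$ be the virtual state at $t_j$ under the level's previous plan, or $z(1)$ if $j=1$.
\State Run \textsc{Plan}$(\hat\ell(t_j),w_{t_j},y,r_k)$ from period $t_j$.
\Else
\State Level $k$ is \emph{idle} in frame $n$.
\EndIf
\State \textbf{Dispatch}, in each period $t$ of frame $n+1$:
\State Read $\mu(t)$ from the plan held in frame $n$ by the lowest level idle in that frame. If there is none, or $n\le1$, set $\mu(t)=0$.
\State Play $x_i(t)=X_i(\mu(t),z(t))$, using $w_t$ and the physical battery state $z_i(t)$.
\end{algorithmic}
\end{algorithm}

\subsection{Regret analysis}
The first result applies to any price-based clearing method. A \emph{run} is a sequence $(\mu(t),y(t))$ with $y(1)=z(1)$ and $y(t+1)=S(\mu(t),y(t))$. It is \emph{$r$-accurate up to $t$} if, with $E$ evaluated at $w_\tau$,
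\[
\|E(\mu(\tau),y(\tau))-\ell(\tau)-\omega\one\|_\infty\le r\quad\text{for all }\tau\le t.
\]
For $|\omega|\le3\sigma$, let $z^\omega(t)$ be the equilibrium state and $\lambda^\omega(t)$ any choice of clearing vector. Put
\[
\Delta(t)=\lambda^{\omega+2r}(t)-\lambda^{\omega-2r}(t).
\]

\begin{theorem}\label{th:stable}
Let Assumption~\ref{as:load} hold and $0<r\le\sigma$. Every run that is $r$-accurate up to $t$ satisfies
\begin{gather}
\lambda^{\omega-2r}(t)\le\mu(t)\le\lambda^{\omega+2r}(t),\label{eq:sand}\\
\|X_i(\mu(t),y(t))-x_i^*(t)\|_1\le r+2\textstyle\sum_jL_{ij}\Delta_j(t).\label{eq:disp}
\end{gather}
Moreover, $\Ex\Delta_j(t)\le4\Lambda r/\sigma$. Hence, for every $i$ and $t$, the right side of \eqref{eq:disp} has mean at most $(1+8L\Lambda/\sigma)\,r$.
\end{theorem}
\begin{proof}
Suppose that $y(\tau)\ge z^{\omega+2r}(\tau)$, as holds for $\tau=1$. The run supplies strictly less than $\ell(\tau)+(\omega+2r)\one$, so Lemma~\ref{le:comp} gives $\mu(\tau)\le\lambda^{\omega+2r}(\tau)$. Monotonicity of $S$ carries the state inequality to $\tau+1$. The lower bound in \eqref{eq:sand} is symmetric.

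The same induction shows that $\lambda^\omega(t)$ is nondecreasing in $\omega$. It is thus measurable, and
\[
\int_{-\sigma}^{\sigma}\!\Delta_j\,d\omega=\int_{\sigma-2r}^{\sigma+2r}\!\lambda_j^\omega\,d\omega-\int_{-\sigma-2r}^{-\sigma+2r}\!\lambda_j^\omega\,d\omega\le8\Lambda r.
\]

Write $\lambda=\lambda^\omega(t)$, $z=z^\omega(t)$ and $B=\sum_jL_{ij}\Delta_j(t)$. By \eqref{eq:lip} and \eqref{eq:sand}, $\|X_i(\mu,y)-X_i(\lambda,y)\|_1\le B$. By \eqref{eq:batz},
\[
\|X_i(\lambda,y)-X_i(\lambda,z)\|_1=|E_i(\lambda,y)-E_i(\lambda,z)|\le B+r.
\]
Adding the two bounds gives \eqref{eq:disp}.
\end{proof}

Define the variation of the data, the tracking error, and the dynamic regret of \cite{xie} by
\begin{align*}
V_T&=\textstyle\sum_{t<T}\big(\|\ell(t+1)-\ell(t)\|_\infty+|w_{t+1}-w_t|\big),\\
\mathcal E_T&=\textstyle\sum_{t\le T}\|x(t)-x^*(t)\|_1,\\
R_i(T)&=\textstyle\sum_{t\le T}\big[J_{i,t}(x_i(t),x_{-i}^*(t))-J_{i,t}(x^*(t))\big].
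\end{align*}

\begin{theorem}\label{th:track}
Let Assumption~\ref{as:load} hold and $T\ge2$. Algorithm~\ref{alg} satisfies \eqref{eq:con} in every period, and
\begin{equation}\label{eq:main}
\Ex\,\mathcal E_T\le C\big(T\epsilon+(1+V_T)\log^4T\big).
\end{equation}
The same bound holds for $\Ex|R_i(T)|$ and for the absolute imbalance $\Ex\sum_t\|Gx(t)-\ell(t)-\omega\one\|_1$. The constant $C$ depends on $\sigma$, $\mathcal L$ and the market parameters, but not on $T$, $\epsilon$, $z(1)$ or the capacities $Z_i$.
\end{theorem}
The proof is in Appendix~\ref{ap:track}. Its constant contains a factor $3^N$.

\begin{remark}
For $\mathcal E_T$, the bound is optimal up to the factor $\log^4T$. Indeed, $\|x_1-x_1^*\|_1$ is at least the imbalance of prosumer~1. Take a constant adequate load, and let $V/T$ and $\epsilon$ be small. Adding independent fair signs $\pm V/(2T)$ to $\ell_1(t)$ gives $V_T\le V$ and costs any algorithm at least $V/2$ in expectation. Adding a constant $\pm\epsilon$ that the meter hides costs at least $T\epsilon$. We claim no lower bound for the signed quantity $R_i(T)$.
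\end{remark}

\section{Equilibrium Dynamics}

Let the data now be periodic. We call one period of the load sequence a \emph{day}. It may have any finite length, and all its loads must be adequate. The day map $F$ sends the state at the start of a day to the equilibrium state at its end. By Lemma~\ref{le:comp}, $F$ preserves order.

Let $z^\circ=(Z_i/2)_i$. A day \emph{realizes} a map $f$ from a bounded subset of $\mathbb R^n$ to $\mathbb R^n$ if, for some $h>0$ and all $\xi$ in that subset,
\[
F\big(z^\circ+h(\xi,0)\big)=z^\circ+h\big(f(\xi),0\big).
\]

\begin{assumption}\label{as:dev}
We have $N\ge3$, $w_t$ is constant, and $\underline M<0\le\overline M$. For every $i$, $b_i^g+2a_i^g\underline g_i>0$. The limits $\overline c_i,\overline d_i$ lie in $(0,Z_i)$ and are at most $\Gamma:=\min_j(\overline g_j-\underline g_j)$.
\end{assumption}

In words, exports are allowed, generation has positive marginal cost, no battery crosses its whole range in one period, and no battery is more powerful than a generator.

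\begin{theorem}\label{th:dyn}
If all $\rho_i=1$, then for all periodic data with adequate loads and every initial state, $z^*(t)$ converges to a periodic sequence. If instead some $\rho_i<1$ and Assumption~\ref{as:dev} holds, then:
\begin{enumerate}
\item Some day realizes $(a,-a)\mapsto(1-\gamma|a|,\gamma|a|-1)$ on $|a|\le1$, with $\gamma>2$. Hence $F$ has an invariant Cantor set on which it is conjugate to the full shift on two symbols.
\item If $N\ge2n+4$, every continuous order-preserving map $[0,1]^n\to[0,1]^n$ is a uniform limit of maps realized by days.
\item Fix such a market with $N\ge10$ and rational parameters. Given a rational day and a rational initial state $z$, it is undecidable whether $F^k(z)$ converges.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{ap:dyn}. Losses amplify errors for the following reason. A battery with one extra unit of charge draws $1/\rho_i$ fewer units in the period in which it fills. If no other device adjusts, a discharging peer keeps all of them.

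The loads that exploit this are extreme and finely tuned. The next result shows that the tuning is unavoidable.

\begin{theorem}\label{th:generic}
Let Assumption~\ref{as:load} hold, let $(\ell(t),w_t)$ be periodic, and fix $z(1)$. For all but countably many $\omega$, and for every $\theta>0$, there is a periodic sequence $\tilde x$ with
\[
\limsup_{T\to\infty}\frac1T\sum_{t\le T}\|x^*(t)-\tilde x(t)\|_1\le\theta.
\]
\end{theorem}
\begin{proof}
Fix $\omega\in[-\sigma,\sigma]$ and $0<r\le\sigma$. By compactness, there are times $t'<t''$, a whole number of days apart, with $|z_i^\omega(t'')-z_i^\omega(t')|\le\rho_ir$ for all $i$. Consider the run whose prices equal $\lambda^\omega$ before $t''$ and then repeat the block $[t',t'')$ forever.

Fix a battery. Let $v_\tau(y)$ be its increment at step $\tau$ of a block entered in state $y$, and let $\phi=\sum_\tau v_\tau$. Each $v_\tau$ is nonincreasing, and $y+\phi(y)$ is nondecreasing. The states $y_0,y_1,\dots$ at the starts of the blocks are therefore monotone, and $\phi(y_k)$ lies between $0$ and $\phi(y_0)$. Hence
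\[
|v_\tau(y_k)-v_\tau(y_0)|\le|\phi(y_k)-\phi(y_0)|\le\rho_ir.
\]
By \eqref{eq:batz}, the run is $r$-accurate forever. From $t'$ on, each prosumer's dispatch is within $r$ of the periodic extension $\tilde x$ of $x^*|_{[t',t'')}$.

Let $\overline\alpha(\omega)$ and $\underline\alpha(\omega)$ be the upper and lower limits of the time averages of $\one^{\mathsf T}\lambda^\omega(t)$. Both are nondecreasing. The prices of our run have a time average, so \eqref{eq:sand} gives $\overline\alpha(\omega-2r)\le\underline\alpha(\omega+2r)$. Thus $\overline\alpha(\omega')\le\underline\alpha(\omega'')$ whenever $-\sigma\le\omega'<\omega''\le\sigma$.

Now let $\omega\in(-\sigma,\sigma)$ be a continuity point of $\overline\alpha$. This excludes countably many values. For small $r$, the upper time average of $\one^{\mathsf T}\Delta(t)$ is at most
\[
\overline\alpha(\omega+2r)-\underline\alpha(\omega-2r)\le\overline\alpha(\omega+2r)-\overline\alpha(\omega-3r),
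\]
which tends to $0$ with $r$. The claim follows from \eqref{eq:disp}.
\end{proof}

\section{Case Study}

An exactly solvable example shows that \eqref{eq:main} fails at a fixed offset, even when the loads vary very little.

\begin{proposition}\label{pr:case}
There is a two-prosumer market with the following property. For arbitrarily large $T$ and suitable capacities, two load sequences satisfy Assumption~\ref{as:load} with fixed $\sigma$ and $\mathcal L$, have $V_T=O(\log T)$, and differ uniformly by $\epsilon=O(T^{-1}\log T)$. At $\omega=0$, every algorithm has $\mathcal E_T=\Omega(T/\log T)$ on one of them.
\end{proposition}
\begin{proof}
Let all quadratic coefficients and both efficiencies be $1/2$. Take $w=1$, $b_i^g=\overline g_i=\overline c_i=\overline d_i=100$, $\underline g_i=0$, $I_{12}=[-100,100]$ and $[\underline M,\overline M]=[-200,0]$. Let $Z_i=50n$ for a large integer $n$. At the prices used below, the generators are off and
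\[
E_i=q_i+\lambda_i-\lambda_j+(\lambda_1+\lambda_2)^-/6,\qquad j\ne i.
\]
An unconstrained battery has $q_i=\lambda_i$. An empty one at a positive price has $q_i=0$. By \eqref{eq:burn}, a full one at a negative price has $q_i=\lambda_i/5$. A day consists of the following three loads, each held for $n$ periods.
\begin{center}\footnotesize
\begin{tabular}{cccc}
\hline
Load&Constrained battery&Prices&State increment\\\hline
$(-70,98)$&none&$(-14,42)$&$(7,-42)$\\
&1 is full&$(-30,34)$&$(0,-34)$\\
$(8,8)$&none&$(8,8)$&$(-8,-8)$\\
&2 is empty&$(16,24)$&$(-16,0)$\\
$(31,-167)$&none&$(-18,-84)$&$(9,42)$\\\hline
\end{tabular}
\end{center}
For an integer $k$ with $0\le8k\le7n$, the three phases act as
\begin{align*}
(43n+7k,42n)&\mapsto(50n,8k)\mapsto(34n+8k,0)\\
&\mapsto(43n+8k,42n).
\end{align*}

Start from $(43n+56,42n)$. The first sequence begins with $n$ periods of zero load, which leave the state unchanged. The second begins with $n$ periods of load $(112,-56)/n$, which lead to the fixed point $(43n,42n)$ of the day map. Both then repeat the day. All these loads are adequate, with room for $\sigma=1$.

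By order preservation, the states of battery~1 differ after $j$ days by at least $a_j$, where $a_0=56$ and $a_{j+1}=8\lfloor a_j/7\rfloor$. This is valid up to the first $j$ with $a_j\ge n$, where we stop. Since $a_{j+1}-48\ge\frac87(a_j-48)$ and $a_{j+1}\le\frac87a_j$, this takes $\Theta(\log n)$ days. So $T=\Theta(n\log n)$ and $V_T=O(\log n)$, while the two dispatch paths are at total distance at least $n$. With $\epsilon=112/n$, both sequences can give the same readings. The error is then at least $n/2$ on one of them, in expectation if the algorithm is randomized.
\end{proof}

For these loads, the right side of \eqref{eq:main} is only $O(\log^5T)$.

\section{Conclusion}
With lossy batteries, a unique equilibrium in each period does not make the equilibrium path predictable or trackable. For adequate loads, however, prices remain ordered. On average over a constant load offset, this order yields stability uniformly in time and nearly optimal distributed tracking. It remains open whether the factor $3^N$ can be made polynomial. Our results concern the period-by-period equilibrium of \cite{xie}, and do not cover prosumers who optimize over future periods.

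\appendices

\section{Proof of Theorem \ref{th:track}}\label{ap:track}

Constants below have the dependence stated in the theorem. In both lemmas, $r\le\sigma$ and all loads within $r$ of $\ell$ belong to $\mathcal L$. This holds in every call made by Algorithm~\ref{alg}, because $\epsilon\le\sigma/4$ whenever there is a level. An output $\mu$ of \textsc{Clear} exactly clears the load $E(\mu,y)\in\mathcal L$. Hence all planned prices satisfy $\|\mu\|_\infty\le\Lambda$.

\begin{lemma}\label{le:clear}
\textsc{Clear} can be implemented with $O(\log^2(2\sigma/r))$ exchanges.
\end{lemma}
\begin{proof}
Treat $\pi\in[-\Lambda,\Lambda]$ as a free parameter in $m_i=w(\lambda_i-\pi)$, and let $E^\pi(\lambda)$ be the resulting supply. The update
\begin{equation}\label{eq:iter}
\lambda\mapsto\lambda-\big(E^\pi(\lambda)-\ell\big)/L
\end{equation}
needs one neighbor exchange and preserves order. Adding $a\one$ to its argument, with $a\ge0$, raises its value by at most $(1-w/L)a\one$. It is therefore an $\ell_\infty$-contraction with factor $1-w/L$. Raising $\pi$ by $a$ raises its value by $(w/L)a\one$, so its fixed point $\lambda(\pi)$ is nondecreasing and $1$-Lipschitz. Define
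\[
\psi(\pi,\lambda)=\proj_{[\underline M,\overline M]}(w\pi)-w\textstyle\sum_i(\lambda_i-\pi).
\]
At $\lambda=\lambda(\pi)$, this equals $\proj_{[\underline M,\overline M]}(w\pi)+\sum_i(g_i+q_i-\ell_i)$. So $\psi(\pi,\lambda(\pi))$ is nondecreasing and Lipschitz. It vanishes at the pool price $\pi^*$ of a clearing vector, and that vector is $\lambda(\pi^*)$. In particular, $\|\lambda(\pi)\|_\infty\le3\Lambda$.

Put $s=r/(2L)$ and bisect $[-\Lambda,\Lambda]$. At a midpoint $\pi$, iterate \eqref{eq:iter} from $0$ for $O(\log(2\sigma/r))$ steps, to obtain $\mu$ within $s$ of $\lambda(\pi)$. Compute $\psi(\pi,\mu)$ along the tree. If $|\psi(\pi,\mu)|>2wNs$, it has the sign of $\psi(\pi,\lambda(\pi))$, and we keep the half that contains $\pi^*$. Otherwise we stop. By Lipschitz continuity, this happens within $O(\log(2\sigma/r))$ bisections.

The true pool price of $\mu$ is the root of $\psi(\cdot,\mu)$, a function with slopes at least $wN$. It is thus within $2s$ of $\pi$, and $\|E(\mu,y)-\ell\|_\infty\le Ls+2ws\le r$.
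\end{proof}

\begin{lemma}\label{le:plan}
\textsc{Plan} calls \textsc{Clear} at most $2\cdot3^N+1$ times, whatever the horizon, tolerance and capacities.
\end{lemma}
\begin{proof}
Let $D(\lambda,y)$ be the minimum of $P(x)-\lambda^{\mathsf T}(Gx-\ell)$ under \eqref{eq:con} at state $y$. It is concave in $\lambda$, with gradient $\ell-E(\lambda,y)$. Its maximum $W(y)$ is the equilibrium value of $P$. Let $y^k$ and $\mu^k$ be the state and the prices of call $k$. By concavity,
\[
D(\mu^k,y^k)\ge W(y^k)-\beta,\qquad\beta:=2N\Lambda r'\le r^2/(6L).
\]

Suppose that call $k+1$ occurs. Relax the constraints at $y^{k+1}$ by replacing \eqref{eq:soc} with $v_i\ge0$ for an empty battery, $v_i\le0$ for a full one, and no constraint for the others. Here $v_i=\rho_ic_i-d_i$. Let $D_k$ and $W_k$ be the dual function and the optimal value of this relaxation. There are at most $3^N$ possible values of $W_k$. We claim that
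\begin{equation}\label{eq:chain}
D(\mu^k,y^k)\le D_k(\mu^k)\le D(\mu^k,y^{k+1}).
\end{equation}
The second inequality holds by relaxation. The first can be checked battery by battery. If $y_i^k+u_i(\mu_i^k)\in[0,Z_i]$, the battery attains on the left its minimum without \eqref{eq:soc}. Otherwise it reaches a bound in one step and is still there at $y^{k+1}$. Its optimal increment in $D_k$ is then $0$, which is also feasible at $y^k$. This proves \eqref{eq:chain}, and hence
\[
W(y^k)-\beta\le W_k\le W(y^{k+1}).
\]

Some partial derivative of $D(\cdot,y^{k+1})$ at $\mu^k$ exceeds $r$ in absolute value, and it is $L$-Lipschitz. A step in that coordinate gains at least $r^2/(2L)\ge3\beta$. With \eqref{eq:chain}, this gives $W(y^{k+1})\ge W(y^k)+2\beta$. Whenever $W_{k+2}$ is defined, it follows that
\[
W_{k+2}\ge W(y^{k+2})-\beta>W(y^{k+1})\ge W_k.
\]
So at most $2\cdot3^N$ calls have a successor.
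\end{proof}

\begin{proof}[Proof of Theorem \ref{th:track}]
The constraints \eqref{eq:con} hold by the definition of $X$. Since $r_k\ge1/T$ and $K=O(\log T)$, the lemmas allow $H=O(\log^3T)$.

Triggers depend only on differences of readings and tariffs, and each level processes one pending trigger per frame. The idle frames therefore do not depend on $\omega$. Between consecutive triggers of level $k$, the true data vary by more than $r_k-2\epsilon\ge r_k/2$. Thus level $k$ fails to be idle in at most $1+2V_T/r_k$ frames $n\ge2$.

For $n\ge2$, let $k(n)$ be the lowest level idle in frame $n$, or $K$ if there is none. Let $U_n$ be the variation of the data from the last period of frame $n-1$ to the end of frame $n+1$. Suppose that $k(n)<K$. Concatenate the plans that this level has made so far, each up to the next trigger, and continue the last one. This is a run. All triggers before frame $n$ have been processed, so through frame $n+1$ the data it uses are within $r_{k(n)}+\epsilon+U_n$ of the true data. By \eqref{eq:resp}, each $E_i$ is $3\Lambda$-Lipschitz in $w$. The run is thus $C(r_{k(n)}+U_n)$-accurate, and this number does not depend on $\omega$. By Theorem~\ref{th:stable}, for $t$ in frame $n+1$,
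\begin{equation}\label{eq:frame}
\Ex\|\mu(t)-\lambda^\omega(t)\|_1\le C(r_{k(n)}+U_n).
\end{equation}
If the accuracy exceeds $\sigma$, or if $k(n)=K$, then \eqref{eq:frame} holds because the prices are bounded and $r_K>\sigma$.

We have $\sum_nU_n\le2V_T$ and $r_{k(n)}=r_0+\sum_{k<k(n)}r_k$. No level below $k(n)$ is idle in frame $n$. Summing over the frames $n\ge2$ that have a successor gives
\[
\sum_nr_{k(n)}\le\frac{Tr_0}H+\sum_{k<K}(r_k+2V_T)\le\frac{Tr_0}H+2\sigma+2KV_T.
\]
The first two frames contribute $O(H)$ to the price error. Therefore
\begin{equation}\label{eq:prices}
\Ex\sum_{t\le T}\|\mu(t)-\lambda^\omega(t)\|_1\le C\big(T\epsilon+(1+V_T)\log^4T\big).
\end{equation}

It remains to control the physical batteries. Fix one, and let $\zeta(t)=|z_i(t)-z_i^*(t)|$, so that $\zeta(1)=0$. Let $\delta v(t)$ be the difference of its increments from these two states at the common price $\lambda_i=\lambda_i^\omega(t)$. Since $S_i$ is nondecreasing and $1$-Lipschitz in the state,
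\begin{align*}
|\delta v(t)|&=\zeta(t)-|S_i(\lambda_i,z_i(t))-S_i(\lambda_i,z_i^*(t))|\\
&\le\zeta(t)-\zeta(t+1)+L|\mu_i(t)-\lambda_i|.
\end{align*}
The $\zeta$ terms telescope. With \eqref{eq:batz} and \eqref{eq:lip}, we get $\mathcal E_T\le C\sum_t\|\mu(t)-\lambda^\omega(t)\|_1$, and \eqref{eq:main} follows from \eqref{eq:prices}. The imbalance is at most $\mathcal E_T$. All decisions lie in a bounded set on which $J_{i,t}$ is Lipschitz, so $|R_i(T)|\le C\mathcal E_T$.
\end{proof}

\section{Proof of Theorem \ref{th:dyn}}\label{ap:dyn}

\subsection{Lossless batteries}
Let $f$ be the state map of one period. If all $\rho_i=1$, then
\[
\one^{\mathsf T}f(z)=\one^{\mathsf T}(z+g-\ell)+M.
\]
For $z\ge z'$, Lemma~\ref{le:comp} provides clearing vectors $\lambda\le\lambda'$, so $g\le g'$ and $M\le M'$. Since $f(z)\ge f(z')$, we obtain $\|f(z)-f(z')\|_1\le\|z-z'\|_1$. As in \cite{ct}, this extends to all pairs by comparison with their componentwise maximum and minimum. By the theorem of Akcoglu and Krengel \cite{ak}, every orbit of an $\ell_1$-nonexpansive self-map of a compact subset of $\mathbb R^N$ converges to a periodic orbit. Applying it to $F$ proves the first assertion.

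\subsection{Gates}
From now on Assumption~\ref{as:dev} holds and $\rho:=\rho_{i_0}<1$. We call the coordinates of $\xi\in\mathbb R^N$ \emph{registers}. For $i\ne j$, a \emph{gate} changes $(\xi_i,\xi_j)$ into one of
\begin{equation}\label{eq:gates}
(\xi_i^+,\xi_j+\xi_i^-),\quad(\xi_i^+,\xi_j+\rho_j\xi_i^-),\quad(\xi_i^-,\xi_j+\xi_i^+/\rho_i)
\end{equation}
and leaves the other registers alone. A \emph{program} is a finite composition of gates and translations.

\begin{lemma}\label{le:gate}
The restriction of any program to any bounded set is realized by a day.
\end{lemma}
\begin{proof}
\emph{Translations.} Any state can be joined to any interior state by small equal steps. Each step equals $u(\lambda)$ for some small $\lambda$. Take as the load the supply at $\lambda$ with \eqref{eq:soc} ignored. Its total is close to $\sum_i\underline g_i$, so it is adequate. The same prices clear it at all nearby states, so these loads translate a neighborhood of the starting state.

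\emph{The load of a gate.} Give $i$ and $j$ small nonzero prices, with signs $(+,+)$, $(+,-)$ and $(-,+)$ for the three gates. Their generators are then at the lower limit, their batteries are below the power limits, and $|q_i|+|q_j|<\Gamma$. Give every other prosumer a price, of either sign, that strictly saturates its generator and battery power. Make one of these prices, $\lambda_k$, so large and positive that $M$ is strictly saturated at $\overline M$ for all choices of the other signs.

The signs can be chosen to make the resulting supply adequate. If all are positive, its total exceeds the lower adequacy limit by at least $\Gamma-|q_i+q_j|>0$. If only $\lambda_k$ is positive, the total is below the upper limit by at least $2\Gamma-\overline d_k-|q_i+q_j|>0$. Flipping the sign of $\lambda_l$ changes the total by at most $\overline g_l-\underline g_l+2\Gamma$, which is less than the distance between the limits. Flipping the signs one at a time therefore meets an adequate supply. We take it as the load.

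Since $|u_l(\lambda_l)|<Z_l$, we can choose an interior state $z^0$ such that $z_l^0+u_l(\lambda_l)$ is interior for $l\ne i$, while $z_i^0+u_i(\lambda_i)$ equals $0$ if $\lambda_i>0$ and $Z_i$ if $\lambda_i<0$.

\emph{The action of a gate.} At $z^0$, the vector $\lambda$ is the only clearing vector, because $q_j$ determines $\lambda_j$ and $m$ determines the price differences. By Lemma~\ref{le:price} and continuity of $E$, the clearing vectors at $z^0+\xi$ tend to $\lambda$ as $\xi\to0$. For small $\xi$, the generators, $M$ and the batteries other than $i,j$ thus keep their outputs. Summing \eqref{eq:bal} shows that $q_i+q_j$ is unchanged. Battery $j$ stays unconstrained and keeps its direction.

Let $\lambda_i>0$. If $\xi_i\ge0$, then $\lambda$ still clears, and the deviation $\xi$ is preserved. If $\xi_i<0$, comparison with $\xi_i=0$ shows that battery $i$ ends empty. So $q_i$ changes by $\xi_i$ and $q_j$ by $-\xi_i$. This adds $\xi_i$ to the next state of $j$ if $j$ discharges, and $\rho_j\xi_i$ if it charges.

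Let $\lambda_i<0$. If $\xi_i\le0$, the deviation is again preserved. If $\xi_i>0$, battery $i$ ends full. At $\xi=0$ we have $v=\rho_ic_i$ and $\lambda_i=-2a_i^cc_i$, so $c^\circ<v/\rho_i$ in \eqref{eq:burn}. This persists for small $\xi$, and hence $d_i=0$. So $c_i$ and $d_j$ both fall by $\xi_i/\rho_i$. We have obtained the three maps \eqref{eq:gates}.

\emph{Composition.} Translate from $z^\circ$ to $z^0$, apply the gate load, and translate from $z^0+u(\lambda)$ back to $z^\circ$. This implements the gate on a neighborhood of $z^\circ$. Gates are positively homogeneous. For small $h$, we may therefore compose them with the program's translations scaled by $h$.
\end{proof}

On bounded sets, programs can perform the following operations.
\begin{itemize}
\item \emph{Cut} $i$ at $\tau$ into $j$: add $(\xi_i-\tau)^-$ to $\xi_j$ and leave $\max\{\xi_i,\tau\}$ in register $i$. This is the first gate between two translations.
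\item \emph{Move} $i$ to $j$: add $\xi_i$ to $\xi_j$ and set $\xi_i=0$. This is a cut at a high level followed by a translation. If one register is zero, moves permute the contents arbitrarily.
\item \emph{Scale} a register by $\rho$ or $1/\rho$, provided that another is zero. Permute the contents, and move into $i_0$ with the second gate or out of $i_0$ with the third. Then permute back.
\end{itemize}

\subsection{Chaos}
Start from $(a,b,0)$. Cut registers 1 and 2 at $0$ into register 3, then move 1 to 2 and 3 to 1. Scale the first two registers by $\gamma=\rho^{-k}>2$ and translate. The result is
\[
\big(1+\gamma(a^-+b^-),\ \gamma(a^++b^+)-1,\ 0\big).
\]
For $b=-a$ this is the map in 1). The points with bounded orbits under the tent map $1-\gamma|a|$, $\gamma>2$, form a Cantor set in $[-1,1]$. Their sign sequences give the conjugacy with the shift.

\subsection{Approximation}
Keep two scratch registers at zero. For a threshold $\tau$ and a width $s>0$, put $\chi=\proj_{[0,1]}((\xi_i-\tau)/s)$. Cut $i$ at $\tau+s$ into a scratch register, cut that register at $-s$ back into $i$, and translate. Register $i$ now holds $\xi_i-s\chi$, and the scratch register holds $s\chi$. Scale the latter by $\rho^{-k}$ and move it to $j\ne i$. With $s=\alpha\rho^k$, this \emph{read} adds $\alpha\chi$ to $\xi_j$ for any prescribed $\alpha>0$, and it disturbs $\xi_i$ as little as we wish.

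Perform narrow reads at a fine grid of thresholds, from the highest to the lowest, so that no read affects a later one. With a translation, they approximate
\begin{equation}\label{eq:shear}
\xi_j\mapsto\xi_j+\varphi(\xi_i)
\end{equation}
uniformly on bounded sets, for any continuous nondecreasing $\varphi$. Repeated scaling approximates the erasure $\xi_i\mapsto0$. By uniform continuity, compositions of these maps are approximated too.

Let $f$ be as in 2). For $\nu\in\{0,1/Q,\dots,1\}^n$, put
\begin{align*}
\chi_\nu(\xi)&=\Big(\sum_{i\le n}\proj_{[0,1]}\big(1+Q(\xi_i-\nu_i)\big)-n+1\Big)^+,\\
\tilde f_k(\xi)&=\frac1Q\sum_{l=1}^Q\min\Big\{1,\sum_{\nu:f_k(\nu)\ge l/Q}\chi_\nu(\xi)\Big\}.
\end{align*}
We have $\chi_\nu=1$ if $\nu\le\xi$, and $\chi_\nu=0$ unless $\nu\le\xi+\one/Q$. By monotonicity,
\[
f_k(\lfloor Q\xi\rfloor/Q)-1/Q\le\tilde f_k(\xi)\le f_k(\min\{\xi+\one/Q,\one\}).
\]
Hence $\tilde f\to f$ uniformly as $Q\to\infty$. The maps \eqref{eq:shear} and erasures compute $\tilde f$ with $n$ input registers, $n$ output registers and two registers for the inner sums. Finally, erase the inputs, and move the outputs to the first $n$ registers. Moving the arbitrarily small remainders to register~1 leaves exact zeros elsewhere. With the scratch registers, this uses $2n+4$ registers and proves 2).

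\subsection{Undecidability}
If $\xi_i$ avoids $(\tau,\tau+s)$, then $\chi\in\{0,1\}$ and a read can be made exact. Choose $k$ large and $s=\alpha/(\rho^{-k}-1)$. After scaling, the scratch register holds $(s+\alpha)\chi$. A cut at $s$ into $i$ and a translation restore $\xi_i$ and leave $\alpha\chi$, which we move to $j$.

A \emph{pair} consists of two registers holding $(a,-a)$. Suppose that $a$ avoids an open interval. Reading the two registers gives the indicator that $a$ lies above the interval, and its complement. So any real multiple of this indicator can be added to a register outside the pair. If $a$ ranges over a finite set, the same is true of any function of $a$.

Take a two-counter machine started with zero counters. Its halting problem is undecidable \cite{minsky}. Add to its control state a bit that flips at each step, and let halting configurations be fixed. Encode the control state $\kappa\in\mathbb N$ and the counters $n_1,n_2$ by three pairs with values $\kappa$, $\rho^{n_1}$ and $\rho^{n_2}$. Keep a fourth pair and the two scratch registers at zero, for ten registers in all. One program performs a step of the machine as follows.

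First write $I=4\kappa+2[n_1=0]+[n_2=0]$ into the fourth pair, where brackets denote indicators. This is possible because the counter values avoid $(\rho,1)$. Update $\kappa$ by adding a function of $I$. Next, treat each of the four counter registers and each exponent $e=\pm1$ in turn. Add $-2$ if $I$ calls for multiplication by $\rho^e$, and $+2$ otherwise. Cut the register at $0$ into a scratch register, scale the latter by $\rho^e$, and move it back. Then add $2\rho^e$ or $-2$, respectively. Since the content was in $[-1,1]$, it has been multiplied exactly when required. Finally, clear the fourth pair by moving one of its registers to the other.

By Lemma~\ref{le:gate}, a day realizes this program on the bounded set of encodings. If the machine halts, $F^k(z)$ is eventually constant. Otherwise $\kappa$ changes every day, and $F^k(z)$ does not converge. The fixed market has finitely many gates. Their prices and states can be taken rational, with a common rational radius of validity. A rational scale $h$, day and initial state are therefore computable from the machine. This proves 3).\hfill$\square$

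\end{document}
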